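# A Short Proof of the Sharp Risk Bound for Isotonic Piecewise Constant Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the mean of $n$ independent observations is nondecreasing with at most $k^*$ constant pieces, and is estimated by least squares over nondecreasing sequences with at most $k\ge k^*$ pieces. Gao, Han and Zhang bounded the risk of this estimator for every such $k$. At $k=k^*\ge2$ their bound is the minimax rate $k^*\log\log(16n/k^*)$. This paper gives a short proof of their theorem in full. We slice the error into level sets, pool the level sets of comparable length, and apply the Cauchy–Schwarz inequality once. What remains is a sum of the largest few terms in a list of random variables, and their marginal tails suffice to bound it. The Gaussian case takes under a page, and one further lemma covers heavy-tailed and non-identically distributed errors. Doob's maximal inequality is the only probabilistic theorem quoted. Brief proofs of the matching lower bounds and of the rates without monotonicity are included.

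**Keywords:** Reduced isotonic regression; least squares; level sets; iterated logarithm; heavy tails; Doob's maximal inequality.

## 1 Introduction

We observe $X=\theta^*+Z\in\mathbb R^n$, where the entries of $Z$ are independent with mean zero. Two models for $\theta^*$ appear in this paper:

1. $\Theta_k$, the vectors that are constant on each cell of some partition of $\{1,\dots,n\}$ into at most $k$ intervals;
2. $\Theta_k^\uparrow$, the nondecreasing members of $\Theta_k$.

Here $1\le k\le n$. The least squares estimator (LSE) over a model $\Theta$ is any
$$\hat\theta(\Theta)\in\operatorname*{argmin}_{\theta\in\Theta}\|X-\theta\|^2 .$$

### 1.1 Isotonic piecewise constant model: the bound and its proofs

Let $\theta^*\in\Theta^\uparrow_{k^*}$ and $k\ge k^*$. Fix a partition into $k^*$ nonempty intervals, called *blocks*, on each of which $\theta^*$ is constant. If their lengths are $n_1,\dots,n_{k^*}$, put
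$$m=\sum_{j=1}^{k^*}\lceil 1+\log_2 n_j\rceil,\qquad \bar k=\min\{k,m\}. \tag{1}$$
Thus $k^*\le\bar k\le m$. The main risk bound of Gao et al. [2017] is
$$\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\le C\sigma^2\big\{k^*+\bar k\log(em/\bar k)\big\}, \tag{2}$$
where $\sigma$ is the noise level. It is their Theorem 2.2 for Gaussian errors and their Theorem 4.1 under weak moment conditions. We know of two earlier approaches.

(i) Gao et al. [2017] first establish, by a perturbation argument, inequalities satisfied by the LSE at its change-points. A case analysis then bounds the loss by partial sum maxima over dyadic ranges. These are controlled by symmetrization, two truncations, the inequalities of Lévy, Bernstein and Doob, a recursive decomposition into independent variables, and a union bound over sets of ranges. The published version [Gao et al., 2020] states an oracle inequality with remainder $\sigma^2k\log\log(16n/k)$.

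(ii) The simplest earlier proof we know is that of Shen et al. [2022, Remark 3.5 and Section 6], who treat shape-constrained splines of every degree. They reduce the risk to a Gaussian width and parametrize the splines with nonnegative coefficients. Estimates for these coefficients are then combined with a separately proved law of the iterated logarithm (LIL) in expectation, their Theorem 4.1. Their theorem assumes Gaussian errors and has remainder $\sigma^2k\log\log(16n/k)$, so it does not contain (2). For example, at $k=n$ it gives order $\sigma^2n$, whereas (2) gives $\sigma^2m$.

We take the dyadic scales from (i). From (ii) we take the reduction to a width and the use of nonnegative coefficients. The simplification comes from two steps.

The first is to *pool* all level sets of the error at one dyadic scale before using the Cauchy–Schwarz inequality. Each scale is then charged once, however many jumps the estimator places there. The loss is bounded by the $2\bar k$ largest of $2m$ random variables, as in a sparse normal means problem.

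The second is to bound that sum by *thresholding* each variable separately. The joint law of the variables never enters. We therefore need no LIL, no decomposition into independent parts, and no union bound over configurations of jumps.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The indicator vector of $I\subset[n]$ is $\mathbf 1_I$, and the indicator of an event is $\mathbb I\{\cdot\}$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 1.3 Paper organization

Section 2 states the Gaussian risk bounds and the deterministic lemma behind them. Section 3 states the lower bounds, and Section 4 treats general errors. The proofs are in Section 5. The four theorems carry the same numbers as their counterparts in Gao et al. [2017].

## 2 Risk bounds

We begin with the model without monotonicity, whose one delicate case, $k=2$, will follow from the isotonic argument.

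**Theorem 2.1.** *Let $Z\sim N(0,\sigma^2I_n)$, $\theta^*\in\Theta_{k^*}$ and $k\ge k^*$. Then*
$$\mathbb E\|\hat\theta(\Theta_k)-\theta^*\|^2\le C\sigma^2M(k),\qquad M(k)=\begin{cases}1,&k=1,\\ \log\log(16n),&k=2,\\ k\log(en/k),&k\ge3.\end{cases}$$

The main theorem is (2), which we obtain with an explicit constant.

**Theorem 2.2.** *Let $Z\sim N(0,\sigma^2I_n)$, $\theta^*\in\Theta^\uparrow_{k^*}$ and $k\ge k^*$. Then*
$$\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\le 32\,\sigma^2\,\bar k\log(em/\bar k).$$
*If $k=k^*=1$, the risk is $\sigma^2$.*

Concavity of the logarithm gives
$$m\le k^*\log_2(4n/k^*),\qquad\text{and hence}\qquad \log(em/k^*)\le3\log\log(16n/k^*). \tag{3}$$
Since also $\bar k\log(em/\bar k)\le m$, we obtain the following.

**Corollary 2.1.** *The risk in Theorem 2.2 is at most $96\sigma^2k^*\log\log(16n/k^*)$ when $k=k^*$. For every $k\ge k^*$ it is at most $32\sigma^2m\le32\sigma^2k^*\log_2(4n/k^*)$.*

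At $k=n$, the second statement recovers the rate of Chatterjee et al. [2015] for ordinary isotonic regression.

We now describe the deterministic inequality on which the proof rests. Fix any partition of $[n]$ into $k^*\le k$ blocks, and define $m,\bar k$ by (1). A *step* is a vector of one of two forms:

- $+\mathbf 1_I$, where $I$ is a nonempty final segment of a block;
- $-\mathbf 1_I$, where $I$ is a nonempty initial segment of a block.

Its *scale* is the number $N\in\{1,2,4,\dots\}$ with $N/2<|I|\le N$. Put two steps in the same *class* if they have the same block, sign and scale. There are exactly $2m$ classes. For a class $g$ of scale $N_g$, define
$$Y_g=N_g^{-1/2}\max_{v\in g}\langle Z,v\rangle_+,\qquad\text{and let}\qquad T=T(Z)=\max_{|A|\le2\bar k}\ \sum_{g\in A}Y_g^2,$$
where $A$ ranges over sets of classes.

**Lemma 2.1.** *If $\theta$ is constant on each block and $\eta\in\Theta_k^\uparrow$, then for every $Z\in\mathbb R^n$,*
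$$\langle Z,\eta-\theta\rangle\le\sqrt{2T}\,\|\eta-\theta\|.$$

The lemma explains the iterated logarithm. One logarithm counts the scales in a block, and the other is the cost of selecting among them.

## 3 Minimax lower bounds

Let $M^\uparrow(1)=1$ and $M^\uparrow(k)=k\log\log(16n/k)$ for $k\ge2$. The next theorem shows that the rates of Section 2 at $k=k^*$ are optimal.

**Theorem 3.1.** *If $Z\sim N(0,\sigma^2I_n)$, then for every $k\in[n]$,*
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\sigma^2M(k),\qquad \inf_{\hat\theta}\sup_{\theta^*\in\Theta^\uparrow_k}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\sigma^2M^\uparrow(k),$$
*where the infima run over all estimators.*

We include a proof for completeness and claim no new idea in it. It uses the dyadic alternatives of Gao et al. [2017], the familiar prior with one spike per interval, and a standard second moment bound in place of Fano's lemma.

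## 4 Extension to heavy-tailed and non-identically distributed errors

For errors with $\mathbb EZ_i^2\le\sigma^2$, we measure the tails by
$$\rho(t)=\max_{i\in[n]}\mathbb E\Big[\frac{Z_i^2}{\sigma^2}\,\mathbb I\Big\{\frac{Z_i^2}{\sigma^2}>t\Big\}\Big],\qquad \Lambda=\sum_{\ell\ge0}\rho(2^\ell).$$

**Theorem 4.1.** *Let the $Z_i$ be independent, with mean zero and variance at most $\sigma^2$. If $\theta^*\in\Theta_{k^*}^\uparrow$ and $k\ge k^*$, then*
$$\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\le640\,\sigma^2\big\{\Lambda k^*+\bar k\log(em/\bar k)\big\}.$$
*If $k=k^*=1$, the risk is at most $\sigma^2$.*

This gives (2) under both moment conditions of Gao et al. [2017], listed below. Each implies $\mathbb EZ_i^2\le\max\{C_0,1\}\sigma^2$ and remains true when $\sigma$ is increased. After multiplying $\sigma$ by a constant, we may therefore assume $\mathbb EZ_i^2\le\sigma^2$.

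(i) Suppose $\max_i\mathbb E|Z_i/\sigma|^{2+\epsilon}\le C_0$. Then $\rho(t)\le C_0t^{-\epsilon/2}$, so $\Lambda\le C_0/(1-2^{-\epsilon/2})$.

(ii) Suppose the $Z_i$ are identically distributed and $\mathbb E[(Z_1/\sigma)^2\log(e+Z_1^2/\sigma^2)]\le C_0$. At most $3\log(e+x)$ integers $\ell\ge0$ satisfy $2^\ell<x$, so $\Lambda\le3C_0$.

The same proof allows an arbitrary mean. It yields the oracle inequality of Gao et al. [2020] for $k\ge2$, in the following form.

**Corollary 4.1.** *For errors as in Theorem 4.1 and any $\theta^*\in\mathbb R^n$,*
$$\big(\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\big)^{1/2}\le\inf_{\theta\in\Theta_k^\uparrow}\|\theta-\theta^*\|+C\sigma\sqrt{k\{\Lambda+\log\log(16n/k)\}}.$$

## 5 Proofs

By rescaling, we take $\sigma=1$. We use Doob's maximal inequalities [Revuz and Yor, 1999, Section II.1]: a nonnegative submartingale $(M_s)_{0\le s\le N}$ satisfies
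$$\mathbb P\big(\max_sM_s\ge x\big)\le\mathbb EM_N/x\quad(x>0),\qquad \mathbb E\max_sM_s^2\le4\,\mathbb EM_N^2. \tag{4}$$

### 5.1 Proofs of upper bounds

When $k=1$ the LSE is the sample mean, and its risk is $n^{-1}\sum_i\mathbb EZ_i^2$. This settles all the statements specific to that case.

**Proof of Lemma 2.1.** The vector $u=\eta-\theta$ is nondecreasing on each block $B$. Let $t_1<\dots<t_r$ be its positive values on $B$, and let $t_0=0$. Then
$$u_+=\sum_{h=1}^r(t_h-t_{h-1})\,\mathbf 1_{\{i\in B:\,u_i\ge t_h\}}\quad\text{on }B,$$
and these level sets are final segments of $B$. The negative part is sliced in the same way into initial segments. Altogether
$$u=\sum_vw_vv,\qquad w_v>0,$$
with one step $v$ for each nonzero value of $u$ on each block. As $\eta$ has at most $k-1$ jumps, at most $k^*+k-1\le2k$ steps occur. The set $A$ of their classes therefore has $|A|\le\min\{2k,2m\}=2\bar k$.

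Let $W_g$ be the total weight $\sum_{v\in g}w_v$ of class $g$. Each step that occurs agrees in sign with $u$ on its support, so any two of them have a nonnegative inner product. Two steps in the same class $g$ have nested supports, so their inner product is at least $N_g/2$. Expanding $\|u\|^2$ and keeping only the pairs within a class gives
$$\|u\|^2\ge\frac12\sum_{g\in A}N_gW_g^2 .$$
By the definition of $Y_g$ and the Cauchy–Schwarz inequality,
$$\langle Z,u\rangle\le\sum_{g\in A}W_g\sqrt{N_g}\,Y_g\le\sqrt2\,\|u\|\Big(\sum_{g\in A}Y_g^2\Big)^{1/2}\le\sqrt{2T}\,\|u\|.\qquad\square$$

**Proof of Theorem 2.2.** Since $\theta^*\in\Theta_k^\uparrow$, we have $\|X-\hat\theta\|^2\le\|X-\theta^*\|^2$. Equivalently,
$$\|\hat\theta-\theta^*\|^2\le2\langle Z,\hat\theta-\theta^*\rangle. \tag{5}$$
Whatever the law of $Z$, Lemma 2.1 now gives
$$\|\hat\theta-\theta^*\|^2\le8T. \tag{6}$$

Fix a class $g$. Let $S_0=0,S_1,S_2,\dots$ be the partial sums of the errors in its block, taken with the sign of $g$ and starting from the corresponding end. Stop after $N_g$ terms, or earlier if the block is exhausted. Then
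$$\sqrt{N_g}\,Y_g\le\max_sS_s. \tag{7}$$
For $x>0$, the first inequality in (4), applied to $\exp(xS_s/\sqrt{N_g})$, gives $\mathbb P(Y_g>x)\le e^{-x^2/2}$. Integrating, $\mathbb E(Y_g^2-t)_+\le2e^{-t/2}$ for $t\ge0$.

Each term of $T$ satisfies $Y_g^2\le t+(Y_g^2-t)_+$. Hence
$$\mathbb ET\le2\bar kt+\sum_g\mathbb E(Y_g^2-t)_+\le2\bar kt+4me^{-t/2}. \tag{8}$$
The choice $t=2\log(m/\bar k)$ gives $\mathbb ET\le4\bar k\log(em/\bar k)$, and (6) finishes the proof. $\square$

The first inequality in (8) is a classical device for extremes of dependent variables; see Lai and Robbins [1978] for the case of the maximum.

For general errors, only the estimate for a single class has to change. The next lemma, proved in Section 5.3, supplies it. Gao et al. [2017] also truncate the errors. The one-sided truncation used here is in the manner of Fuk and Nagaev [1971].

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_N$ be independent with mean zero and $\sum_i\mathbb E\xi_i^2\le\tau$. Then*
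$$\mathbb E\Big(\max_{0\le s\le N}\sum_{i\le s}\xi_i-3\tau\Big)_+^2\le8e^{-\tau}+8\sum_i\mathbb E\big[\xi_i^2\,\mathbb I\{\xi_i>1\}\big].$$

**Proof of Theorem 4.1.** Put $\tau=\log(em/\bar k)\ge1$. Apply Lemma 5.1 to the increments of the walk in (7), multiplied by $\sqrt{\tau/N_g}$, and divide by $\tau$. This gives
$$\mathbb E(Y_g-3\sqrt\tau)_+^2\le8e^{-\tau}+8\rho(N_g/\tau).$$
We have $Y_g^2\le18\tau+2(Y_g-3\sqrt\tau)_+^2$. There are $2m$ classes, and at most $2k^*$ of them have any given scale. Therefore
$$\mathbb ET\le36\bar k\tau+32me^{-\tau}+32k^*\sum_{\ell\ge0}\rho(2^\ell/\tau).$$
Since $\rho$ is nonincreasing and at most $1$, the last sum is at most $\lceil\log_2\tau\rceil+\Lambda\le\tau+\Lambda$. Using $me^{-\tau}=\bar k/e$ and $k^*\le\bar k$, we get
$$\mathbb ET\le80\,\bar k\log(em/\bar k)+32\Lambda k^*. \tag{9}$$
The theorem follows from (6). $\square$

**Proof of Corollary 4.1.** Fix $\theta\in\Theta_k^\uparrow$, and define $T$ from a partition into $k$ blocks on which $\theta$ is constant. Put $a=\|\hat\theta-\theta^*\|$ and $b=\|\theta-\theta^*\|$. The inequality $\|X-\hat\theta\|\le\|X-\theta\|$ and Lemma 2.1 give
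$$a^2-b^2\le2\langle Z,\hat\theta-\theta\rangle\le\sqrt{8T}\,(a+b).$$
Thus $a\le b+\sqrt{8T}$. Take $L_2$ norms, and use (9) and (3) with $k^*=k$. $\square$

**Proof of Theorem 2.1.** For $k=2$, choose two blocks on which $\theta^*$ is constant. One of $\pm\hat\theta$ lies in $\Theta_2^\uparrow$, and Lemma 2.1 does not require $\theta$ to be monotone. So (5) gives $\|\hat\theta-\theta^*\|^2\le8T(Z)+8T(-Z)$. By (8) and (3), the expectation is at most $C\log\log(16n)$.

For general $k$ we use the usual subspace argument. Each partition into $k$ intervals defines a subspace of dimension at most $k+1$, spanned by $\theta^*$ and the indicators of the intervals. There are $\binom{n-1}{k-1}\le(en/k)^k$ such partitions, and one of the subspaces contains $\hat\theta-\theta^*$. Let $P$ range over the orthogonal projections onto them. Then $\mathbb Ee^{\|PZ\|^2/4}\le2^{(k+1)/2}\le2^k$. By (5) and Jensen's inequality,
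$$\mathbb E\|\hat\theta-\theta^*\|^2\le4\,\mathbb E\max_P\|PZ\|^2\le16\log\sum_P\mathbb Ee^{\|PZ\|^2/4}\le16k\log(2en/k).\qquad\square$$

### 5.2 Proofs of lower bounds

All the cases follow from one lemma, also proved in Section 5.3.

**Lemma 5.2.** *Let $L\ge2$, and let $v_1,\dots,v_L$ be unit vectors with pairwise squared distances at least $1/2$. Put $a=(\frac12\log L)^{1/2}$. Let $J$ be uniform on $[L]$ and, given $J$, let $X\sim N(av_J,I)$. Then every estimator $\hat\eta$, randomized or not, satisfies $\mathbb E\|\hat\eta-av_J\|^2\ge c\log L$.*

**Proof of Theorem 3.1.** For $k=1$, apply Lemma 5.2 to the two vectors $\pm n^{-1/2}\mathbf 1_{[n]}$.

For $k\ge2$, split $[n]$ into $q$ intervals of length at least $\lfloor n/q\rfloor$. On each interval, independently, we draw $\theta^*$ from a prior of the kind in Lemma 5.2, shifted by a known constant. The data outside an interval act only as independent randomization for the problem inside it. The Bayes risk is therefore at least $cq\log L$. It remains to choose the priors.

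For $\Theta_k^\uparrow$, take $q=\lfloor k/2\rfloor\ge k/3$ and $L=1+\lfloor\log_2(n/q)\rfloor\ge2$. Let $v_\ell$ be the normalized indicator of the last $2^{\ell-1}$ points of the interval. The squared distances are at least $2-\sqrt2$. Shift the $j$th interval by $ja$. The resulting vector is nondecreasing and has at most $2q\le k$ pieces. Since $\log(16n/k)\le L+3\le L^3$, we obtain the bound $cM^\uparrow(k)$. This also covers $\Theta_2\supset\Theta_2^\uparrow$.

For $\Theta_k$ with $k\ge3$, take $q=\lfloor(k-1)/2\rfloor\ge k/4$ and $L=\lfloor n/q\rfloor\ge2$. Let the $v_\ell$ be distinct coordinate vectors, and use no shift. The resulting vector has at most $2q+1\le k$ pieces. Since $en/k\le eL\le L^3$, we obtain the bound $cM(k)$. $\square$

### 5.3 Proofs of auxiliary results

**Proof of Lemma 5.1.** Write $\sum_{i\le N}\xi_i=U+V$, where $U=\sum_i(\xi_i\wedge1)$ and $V=\sum_i(\xi_i-1)_+$. For every real $x$,
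$$e^{x\wedge1}\le1+x+x^2,\qquad(x-1)_+\le x^2,\qquad x_+^2\le e^x .$$
The first inequality and independence give $\mathbb Ee^U\le e^\tau$. The second gives $\mathbb EV\le\tau$, so that $U+V-3\tau\le(U-2\tau)+(V-\mathbb EV)$. With the third, we obtain
$$\mathbb E(U+V-3\tau)_+^2\le2\,\mathbb Ee^{U-2\tau}+2\operatorname{Var}V\le2e^{-\tau}+2\sum_i\mathbb E\big[\xi_i^2\,\mathbb I\{\xi_i>1\}\big].$$
Now apply the second inequality in (4) to the submartingale $(\sum_{i\le s}\xi_i-3\tau)_+$. $\square$

**Proof of Lemma 5.2.** Let $av_{\hat J}$ be a point nearest to $\hat\eta$ among $av_1,\dots,av_L$. Let $R_\ell$ be the likelihood ratio of $N(av_\ell,I)$ to $N(0,I)$, and write $\mathbb E_0$ for expectation under the latter law. Then $\mathbb E_0R_\ell^2=e^{a^2}=\sqrt L$, so
$$\mathbb P(\hat J=J)=\frac1L\,\mathbb E_0R_{\hat J}\le\frac1L\Big(\sum_\ell\mathbb E_0R_\ell^2\Big)^{1/2}=L^{-1/4}\le2^{-1/4}.$$
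On the event $\hat J\ne J$, the triangle inequality gives $\|\hat\eta-av_J\|^2\ge a^2/8$. The lemma follows with $c=(1-2^{-1/4})/16$. $\square$
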